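# Stable Solvability of Linear Vector Optimization Problems in Banach Spaces

Claude

*Autonomous unpublished manuscript*

We study linear vector optimization problems whose variable lies in a separable Banach space $X$ and whose constraints are indexed continuously by an uncountable compact metric space $T$. All data are perturbed. For each number of objectives, the stably solvable problems are dense among the solvable ones if and only if $X$ is reflexive. They can exist without reflexivity: if $T$ has no isolated points, they exist for all numbers of objectives exactly when $X$ satisfies a conical form of L-embedding in its bidual. For such $T$ they exist in $\ell_1$ and $L_1[0,1]$, whereas in $c_0$, $C[0,1]$ and the James space every solvable scalar problem is a limit of unsolvable ones.

## 0. Introduction

Todorov [1] considered the sets $LP$, $LM$, $LW$ of linear vector semi-infinite problems which have a properly minimal, a minimal or a weakly minimal point. For $N$ variables and at least $N$ constraints he proved

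$$\emptyset\neq\operatorname{int}LP\subset LP\subset LM\subset LW\subset\overline{\operatorname{int}LP}.\tag{1}$$

Thus problems which stay solvable under all small perturbations exist, and they approximate every solvable problem. Generic results about solvable problems rest on these two facts. The proof in [1] uses compactness in $R^N$, and one may ask which property of the decision space is really needed. We answer this question for separable Banach spaces. The two ends of (1) turn out to require different properties.

Throughout, $X\ne\{0\}$ is a separable real Banach space, $T$ is a nonempty compact metric space and $l\ge1$. The closed unit ball of $X^*$ is denoted by $U^*$.

A *problem* is a triple $\sigma=(B,b,P)$, where $B:T\to X^*$ is weak\* continuous, $b\in C(T)$ and $P=(p_1,\dots,p_l)\in(X^*)^l$. We identify $B$ with the bounded operator $X\to C(T)$, $Bx(t)=\langle B(t),x\rangle$. The vector $Px$ is to be minimized, in the coordinatewise order, on

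$$Z(\sigma)=\{x\in X:Bx\le b\}.$$

Let $S$ be the disjoint union of $T$ and $\{1,\dots,l\}$, and put $A=(B,P):X\to C(S)$. The problems form a Banach space $\theta$ with the norm $\|\sigma\|=\max\{\|A\|,\|b\|\}$. For $X=R^N$ this is the space of [1], with an equivalent norm.

**0.1. Definition.** A point $x_0\in Z(\sigma)$ is *minimal* if no $x\in Z(\sigma)$ satisfies $Px\le Px_0$ and $Px\ne Px_0$. It is *weakly minimal* if no $x\in Z(\sigma)$ satisfies $p_i(x)<p_i(x_0)$ for all $i$. It is *properly minimal* if it minimizes on $Z(\sigma)$ some sum $\alpha P=\sum\alpha_ip_i$ with all $\alpha_i>0$.

The last notion agrees with the trade-off definition used in [1], by Geoffrion's theorem [2]. By separation, the weakly minimal points are the minimizers of the sums $\alpha P$ with $\alpha$ in the unit simplex $\Delta\subset R^l$.

The sets $LP\subset LM\subset LW$ are defined as above, and their interiors coincide (Proposition 1.2). Problems in this common interior are called *stably solvable*. We also use the set of problems with the classical domination property:

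$$LD=\{\sigma: Z(\sigma)\neq\emptyset,\text{ and each }x\in Z(\sigma)\text{ admits a minimal }x'\text{ with }Px'\le Px\}.$$

Clearly $LD\subset LM$. For $l=1$ all four sets are equal.

We regard $X$ as a subspace of $X^{**}$ and write $d(\xi)=\operatorname{dist}(\xi,X)$. Elements of $X^*$ are viewed as functions on $X^{**}$. A continuous sublinear functional $q$ on $X$ is extended to $X^{**}$ by

$$q(\xi)=\sup\{f(\xi):f\in K_q\},\qquad K_q=\{f\in X^*:f\le q\text{ on }X\}.$$

We call $q$ a *gauge* if $m\|x\|\le q(x)\le M\|x\|$ on $X$ for some $m,M>0$. Symmetry is not required.

**0.2. Definition.** The space $X$ is *conically L-embedded* if there are a gauge $q$ and $c>0$ such that every coset of $X$ in $X^{**}$ contains a point $\eta$ with

$$q(y+\eta)\ge q(y)+c\|\eta\|\quad\text{for all }y\in X.\tag{2}$$

This property is invariant under isomorphisms. It holds, with $q=\|\cdot\|$ and $c=1$, in every L-embedded space, that is, whenever $X^{**}=X\oplus_1X_s$ for some subspace $X_s$. Examples are the reflexive spaces, $\ell_1$, $L_1[0,1]$, the trace class and the Hardy space $H^1$ [3, Chapter IV].

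Our main result is Theorem 3.3. For uncountable $T$ and each fixed $l$ it says:

* The chain (1) holds if and only if $X$ is reflexive.
* For nonreflexive $X$, $\operatorname{int}LD\neq\emptyset$ if and only if $X$ is conically L-embedded and the isolated points of $T$ are not dense.

The condition in the second statement is also equivalent to the existence of stably solvable problems for all numbers of objectives. In particular, one stably solvable scalar program forces a global geometric property on the space. Separability is no loss here, since for a stably solvable problem $A$ embeds $X$ into $C(S)$.

For stability with finitely many variables see [1, 4]. Banach decision spaces are treated in [5], which concerns Lipschitz stability of the feasible set and optimality conditions. The existence results closest to ours belong to the circle of James' theorem [6–9], where the feasible set is fixed and only the objective varies. In that setting the existence of one stable problem says nothing about the space, because every Banach space has an equivalent norm whose norm-attaining functionals have an interior point [10, Example 3.29]. Acosta and Kadets [11] proved that this holds for all equivalent norms only in reflexive spaces.

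Several of our tools have precursors. Lemma 1.3 adapts the construction of James [6] and Simons [7]. Inequalities related to (7) below, for one functional on a fixed unit ball, occur in [11, 12]. Condition (2) is modelled on the L-orthogonal elements studied by Godefroy [13]. The idea of solving a problem in $X^{**}$ and discarding the singular part of the solution is familiar in L-embedded spaces [3, 14].

## 1. Conditions for stable solvability

In this section we characterize the interior of $LD$ by comparing a problem with its extension to the bidual. Put

$$\tilde Z(\sigma)=\tilde Z(B,b)=\Big\{\xi\in X^{**}:\langle B^*\mu,\xi\rangle\le\int b\,d\mu\ \text{ for all finite Borel measures }\mu\ge0\text{ on }T\Big\}.$$

This set is convex and weak\* closed, and $\tilde Z(\sigma)\cap X=Z(\sigma)$. Its minimal and weakly minimal points are defined as in Definition 0.1. For $g\in X^*$ we write $P-g=(p_1-g,\dots,p_l-g)$. A number added to a vector of $R^l$ is added to each coordinate.

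**1.1. Definition.** A problem satisfies the *Slater condition* if $Bx<b$ on $T$ for some $x\in X$. It is *coercive*, with constant $\gamma>0$, if $\max_SAx\ge\gamma\|x\|$ for all $x\in X$. It is *regular* if it has both properties.

The regular problems form an open set, on which $\gamma$ can be chosen locally uniformly.

**1.2. Proposition.**

1) *Every $\sigma\in\operatorname{int}LW$ is regular.*

2) $\operatorname{int}LD\subset\operatorname{int}LP=\operatorname{int}LM=\operatorname{int}LW$.

3) *If $\sigma$ is coercive with constant $\gamma$, then*

$$\gamma\|\xi\|\le\max\{\|b\|,p_1(\xi),\dots,p_l(\xi)\}\quad\text{for }\xi\in\tilde Z(\sigma).\tag{3}$$

4) *Under the Slater condition, every $\xi\in\tilde Z(\sigma)$ is the weak\* limit of a bounded net in $Z(\sigma)$.*

Proof. 1) The problem $(B,b-\varepsilon,P)$ is feasible for small $\varepsilon>0$, which gives the Slater condition. Suppose that $\sigma$ is not coercive. Given $\varepsilon>0$, choose $x$ and $f\in X^*$ with $\|x\|=\|f\|=f(x)=1$ and $\max_SAx<\varepsilon$. Subtract $\varepsilon f$ from all $B(t)$ and all $p_i$. In the new problem, adding $x$ to a feasible point preserves feasibility and decreases every objective. This problem is not in $LW$, a contradiction for small $\varepsilon$.

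2) Let $\sigma\in\operatorname{int}LW$. For small $\varepsilon>0$, the problem with objectives $p_i+\varepsilon\sum_jp_j$ has a weakly minimal point. This point minimizes $\sum(\alpha_i+\varepsilon)p_i$ for some $\alpha\in\Delta$. Hence $\operatorname{int}LW\subset LP$, and 2) follows.

3) By separation, each $f\in\gamma U^*$ equals $A^*\nu$ for a probability measure $\nu$ on $S$. Thus $f(\xi)$ is at most the right side of (3).

4) Let $N$ be a convex weak\* neighbourhood of $\xi$, and put $C=\{x\in X\cap N:\|x\|\le\|\xi\|\}$. By Goldstine's theorem, $\xi$ lies in the weak\* closure of $C$. If $\inf_{x\in C}\max_T(Bx-b)>0$, separation in $C(T)$ gives a probability measure $\mu$ with $\inf_{x\in C}\int(Bx-b)\,d\mu>0$. This contradicts $\xi\in\tilde Z(\sigma)$.

So some bounded net in $X$ converges to $\xi$ and violates the constraints by amounts tending to zero. Convex combinations with a Slater point, whose weight tends to zero, give the required net. ∎

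The next lemma imitates a functional that vanishes on $X$ by an element of $X^*$. Wherever the imitation lowers an infimum appreciably, that infimum is not attained.

**1.3. Lemma.** *Let $Z\subset X$ be nonempty, bounded and convex, with weak\* closure $K\subset X^{**}$. Let $\mathcal F$ be a set of weak\* continuous convex functions on $K$ which is compact in the uniform norm. Let $\varphi\in X^{***}$ vanish on $X$, and let $\delta>0$. Then there is $g\in X^*$ with $\|g\|\le\|\varphi\|$ such that, for every $F\in\mathcal F$:*

(i) $|\inf_Z(F-g)-\inf_K(F-\varphi)|\le\delta$;

(ii) *if $F-g$ attains its infimum on $Z$, then $\inf_ZF\le\inf_K(F-\varphi)+\delta$.*

Proof. For $\psi\in X^{***}$ put $m_F(\psi)=\inf_K(F-\psi)$. This is concave and Lipschitz in $\psi$, and 1-Lipschitz in $F$. For $\psi\in X^*$ it equals $\inf_Z(F-\psi)$.

*Step 1.* Let $s\in X^*$, $\lambda,\varepsilon>0$ and a finite set $E\subset X$ be given. We claim that there is $h\in X^*$ with $\|h\|\le\|\varphi\|$ and $|h|<\varepsilon$ on $E$ such that, for all $F\in\mathcal F$,

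$$m_F(s+\lambda h)\ge m_F(s+\lambda\varphi)-\varepsilon,\tag{4}$$

$$m_F\big(s+\tfrac\lambda2(h+\varphi)\big)\le m_F(s+\lambda\varphi)+\varepsilon.\tag{5}$$

Since $\mathcal F$ is compact and $\varepsilon$ is arbitrary, it suffices to treat finitely many functions $F_1,\dots,F_k$. Write $m_j=m_{F_j}(s+\lambda\varphi)$, and choose $\xi_j\in K$ with $(F_j-s-\lambda\varphi)(\xi_j)<m_j+\varepsilon/2$. Let $H$ consist of all $h\in X^*$ with

$$\|h\|\le\|\varphi\|,\qquad |h|<\varepsilon\text{ on }E,\qquad\lambda|h(\xi_j)-\varphi(\xi_j)|<\varepsilon\quad(j\le k).$$

The set $H$ is convex and its elements satisfy (5). By Goldstine's theorem, its weak\* closure in $X^{***}$ contains $\varphi$.

Suppose that no $h\in H$ satisfies (4) for all $F_j$. Concavity and separation in $R^k$ give weights $\beta_j\ge0$, with sum 1, such that

$$\sum\beta_jm_{F_j}(s+\lambda h)\le\sum\beta_jm_j-\varepsilon\quad\text{for all }h\in H.$$

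The minimax theorem [15], applied on the compact convex set $K^k$, gives $\zeta_1,\dots,\zeta_k\in K$ with

$$\sum\beta_j(F_j-s-\lambda h)(\zeta_j)\le\sum\beta_jm_j-\varepsilon\quad\text{for all }h\in H.$$

Letting $h$ tend to $\varphi$, we contradict the definition of the $m_j$. This proves the claim.

*Step 2.* Let $(x_n)_{n\ge0}$ be dense in $X$. Put $\varepsilon_n=4^{-n}\delta/6$, so that $3\sum_{n\ge0}2^n\varepsilon_n=\delta$. Start from $s_0=0$. Given $s_n$, obtain $h_n$ from Step 1 with $s=s_n$, $\lambda=2^{-n}$, $\varepsilon=\varepsilon_n$ and $E=\{x_0,\dots,x_n\}$. Set

$$s_{n+1}=s_n+2^{-n-1}h_n,\qquad g=\lim s_n.$$

Then $\|g\|\le\|\varphi\|$, and $h_n\to0$ pointwise on $X$.

Fix $F\in\mathcal F$ and put $u_n=m_F(s_n)$, $v_n=m_F(s_n+2^{-n}\varphi)$ and $v=m_F(g)=\lim v_n$. From (4), (5) and concavity,

$$|v_{n+1}-v_n|\le\varepsilon_n,\qquad u_{n+1}\ge\tfrac12(u_n+v_n-\varepsilon_n).$$

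The first inequality gives (i). Together they give

$$2^{n+1}(u_{n+1}-v_{n+1})\ge2^n(u_n-v_n)-3\cdot2^n\varepsilon_n.$$

Since $2^n|v-v_n|\le\sum_{k\ge n}2^k\varepsilon_k$, we obtain

$$2^n(u_n-v)\ge u_0-v_0-\delta\quad\text{for all }n.\tag{6}$$

If $F-g$ attains its infimum at $z\in Z$, then $u_n\le F(z)-s_n(z)=v+(g-s_n)(z)$. The left side of (6) is therefore at most $\sum_{k\ge n}2^{n-k-1}h_k(z)$, which tends to zero. Hence $u_0\le v_0+\delta$, which is (ii). ∎

The following criterion takes the place of Theorem 1.6 of [1].

**1.4. Theorem.** *For $\sigma\in\theta$ the following are equivalent.*

a) $\sigma\in\operatorname{int}LD$.

b) *$\sigma$ is regular, and there is $r>0$ such that, whenever $\|\sigma'-\sigma\|\le r$ and $\xi\in\tilde Z(\sigma')$,*

$$\inf_{x\in Z(\sigma')}\ \max_i\,p_i'(x-\xi)\le-r\,d(\xi).\tag{7}$$

c) *$\sigma$ is regular, and for all $\sigma'$ near $\sigma$ every weakly minimal point of $\tilde Z(\sigma')$ belongs to $X$.*

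Proof. a)⇒b). Choose $r,\gamma>0$ so that all problems within distance $2r$ of $\sigma$ belong to $LD$ and are regular with constant $\gamma$. Fix a problem within distance $r$. To simplify notation, call it $(B,b,P)$ and its feasible set $Z$. For $y\in R^l$ put

$$F_y(\zeta)=\max_i(p_i(\zeta)-y_i).$$

Suppose that (7) fails at $\xi$. Then for $y=P\xi-r\,d(\xi)$ we have $\inf_ZF_y=5\delta$ with $\delta>0$. By the Hahn–Banach theorem there is $\varphi\in X^{***}$, vanishing on $X$, with $\|\varphi\|\le r$ and $\varphi(\xi)=r\,d(\xi)$. Thus $(F_y-\varphi)(\xi)=0$.

Choose $\rho\ge\gamma^{-1}\max\{\|b\|,\|y\|_\infty+2\delta\}$ so large that $\xi$ lies in the weak\* closure of $Z_\rho=\{x\in Z:\|x\|\le\rho\}$. Let $Y\subset R^l$ be a compact set containing $y$ and all vectors $(P-h)x$ with $x\in Z_\rho$, $h\in rU^*$. Apply Lemma 1.3 to $Z_\rho$, $\{F_{y'}:y'\in Y\}$, $\varphi$ and $\delta$, and let $g$ be the resulting functional.

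By (i), some $x\in Z_\rho$ satisfies $(P-g)x\le y+2\delta$. The problem $(B,b,P-g)$ belongs to $LD$, so it has a minimal point $x'$ with

$$y':=(P-g)x'\le y+2\delta.$$

By (3), $x'\in Z_\rho$, and hence $y'\in Y$. The function $F_{y'}-g$ is nonnegative on $Z$ and vanishes at $x'$. Now (i) and (ii) give $\inf_{Z_\rho}F_{y'}\le2\delta$. As $F_y\le F_{y'}+2\delta$, we get $\inf_ZF_y\le4\delta$, a contradiction.

b)⇒c). By (7), a point $\xi\in\tilde Z(\sigma')$ with $d(\xi)>0$ is not weakly minimal.

c)⇒a). Let $\sigma'$ be near $\sigma$. It is regular, and in particular feasible. For $x\in Z(\sigma')$, the set $\{\xi\in\tilde Z(\sigma'):P'\xi\le P'x\}$ is weak\* compact by (3). A minimizer of $\sum p_i'$ on this set is a minimal point of $\tilde Z(\sigma')$. It lies in $X$ by c), so it is a minimal point of $Z(\sigma')$ dominating $x$. ∎

For reflexive $X$ it follows that $\operatorname{int}LD=\operatorname{int}LP$ is exactly the set of regular problems.

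## 2. Spaces which admit stably solvable problems

We first extract the gauge of Definition 0.2 from a single stable problem. It is built from the objectives and the nearly active constraints.

**2.1. Proposition.** *If $\operatorname{int}LD\ne\emptyset$, then $X$ is conically L-embedded. If moreover the isolated points of $T$ are dense, then $X$ is reflexive.*

Proof. We may assume $X\ne X^{**}$. Take $\sigma=(B,b,P)\in\operatorname{int}LD$ and $r$ as in Theorem 1.4 b). Inequality (7) is invariant under translations by vectors of $X$, and we shall vary only $b$. So we may assume that $0$ is a minimal point. Then $b\ge0$. Decreasing $r$, we find $w\in X$ with $Bw\le b-r$. Put

$$O=\{t\in T:b(t)<r/2\},\qquad V=O\cup\{1,\dots,l\},\qquad q_0(x)=\sup_VAx.$$

We have $q_0\ge0$ on $X$. Otherwise a small positive multiple of some $x$ would be feasible and better than $0$ in every objective.

Let $\rho=r/(4\|A\|)$. Fix $\xi\in X^{**}$ with $d(\xi)=\rho$ and $\|\xi\|\le2\rho$. Every nonzero coset of $X$ contains a positive multiple of such a point. Note that $\xi\in\tilde Z(B,r/2)$.

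*Step 1. Replacing $\xi$ by a point of $X$.* Consider

$$\mathcal U=\{u\in C(T):\|u-b\|\le r,\ \xi\in\tilde Z(B,u)\}.$$

This family contains $b+r/2$. It is closed under taking the minimum of two functions $u_1,u_2$, as one sees by splitting a measure along the set $\{u_1\le u_2\}$. For $u\in\mathcal U$ let

$$v(u)=\min_{\zeta\in\tilde Z(B,u)}\ \max_i\,p_i(\zeta-\xi),\qquad v^*=\sup_{u\in\mathcal U}v(u).$$

The minimum exists by (3), and $v^*\le-r\rho$ by (7). The sets

$$\{\zeta\in\tilde Z(B,u):\max_ip_i(\zeta-\xi)\le v^*\},\qquad u\in\mathcal U,$$

are nonempty, weak\* compact and directed downwards. Let $z$ be a common point. Applying (7) to $z$ gives $v(u)\le v^*-r\,d(z)$ for all $u\in\mathcal U$. Taking the supremum, we get $d(z)=0$. Thus $z\in X$, and

$$Bz\le u\quad(u\in\mathcal U),\qquad Pz\le P\xi-r\rho,\qquad\|z\|\le(\|b\|+r)/\gamma,\tag{8}$$

where $\gamma$ is a coercivity constant of $\sigma$.

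It follows that

$$u_0\in C(T),\ \ \xi\in\tilde Z(B,u_0)\quad\Longrightarrow\quad Bz\le u_0\text{ on }O.\tag{9}$$

Indeed, $u=\min\{\max\{u_0,b-r\},\,b+r/2\}$ belongs to $\mathcal U$. For $t\in O$ we have $u_0(t)\ge\langle B(t),\xi\rangle\ge-r/2>b(t)-r$, and so $u(t)\le u_0(t)$.

*Step 2. The gauge.* Let $y\in X$, $a=q_0(y+\xi)$ and $t\in O$. Choose a continuous $\chi:T\to[0,1]$ vanishing off $O$, with $\chi(t)=1$. For $\mu\ge0$ we have $B^*(\chi\mu)\le(\int\chi\,d\mu)\,q_0$ on $X$. Splitting $\mu=\chi\mu+(1-\chi)\mu$, we see that $\xi\in\tilde Z(B,u_0)$ for

$$u_0=\chi\,(a-By)+(1-\chi)\,r/2.$$

By (9), $B(y+z)(t)\le a$. By (8), $p_i(y+z)\le a-r\rho$ for all $i$.

Choose $s>0$, independent of $\xi$, with $s\,p_i(w)\le r\rho/2$ for all $i$. Put $\kappa=\min\{r\rho/2,\,sr/2\}$ and $x=z+sw$. Since $Bw\le-r/2$ on $O$,

$$q_0(y+x)\le q_0(y+\xi)-\kappa\quad\text{for all }y\in X.$$

By (8), the norm of $\eta=\xi-x$ is bounded independently of $\xi$. Hence there is $c>0$, independent of $\xi$, such that

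$$q_0(y+\eta)\ge q_0(y)+2c\|\eta\|\quad\text{for all }y\in X.$$

By positive homogeneity, every coset contains such an $\eta$. The functional $q=q_0+c\|\cdot\|$ is a gauge, because $q_0\ge0$. Since $K_q\supset K_{q_0}+cU^*$,

$$q(y+\eta)\ge q_0(y+\eta)+c\|y+\eta\|\ge q(y)+c\|\eta\|.$$

So $X$ is conically L-embedded.

*Step 3. Isolated points.* Let $t\in O$ be isolated. Apply (9) to the function equal to $\langle B(t),\xi\rangle$ at $t$ and to $r/2$ elsewhere. This gives $Bx(t)\le\langle B(t),\xi\rangle-\kappa$. We also have $Px\le P\xi-\kappa$.

Let $x'$ be the point obtained in the same way from $-\xi$. Then $A(x+x')\le-2\kappa$ at every isolated point of $V$. If the isolated points of $T$ were dense, we would get $q_0(x+x')<0$, which is impossible. ∎

For the converse we need the dual meaning of (2).

**2.2. Lemma.** *Let $\eta$ satisfy (2), and let $a<c\|\eta\|$. Then $D=\{f\in K_q:f(\eta)\ge a\}$ is weak\* dense in $K_q$.*

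Proof. The set $D$ is convex, and it is nonempty since $q(\eta)>a$. If it is not dense, there is $y\in X$ with $\sup_{f\in D}f(y)<q(y)$. For large $n$ this gives

$$q(ny+\eta)\le\max\Big\{n\sup_{f\in D}f(y)+q(\eta),\ nq(y)+a\Big\}<q(ny)+c\|\eta\|,$$

contrary to (2). ∎

We shall use three standard facts.

* Every uncountable compact metric space contains a Cantor set, and so does every nonempty open subset of $T$ without isolated points. By passing to a smaller Cantor set, one can make it nowhere dense.
* Every nonempty weak\* compact subset of $X^*$ is metrizable, hence a continuous image of the Cantor set.
* A weak\* continuous map from a closed subset of $T$ into a convex set $D\subset X^*$ extends to a weak\* continuous map $T\to D$ [16].

**2.3. Lemma.** *Let $O\subset T$ be a nonempty open set without isolated points. Let $K\subset X^*$ be nonempty, convex and weak\* compact, and give it the weak\* topology. Then there are a Cantor set $C_0\subset O$ and a continuous map $\tau:T\to K$ such that $\tau(C_0)=K$, and $\tau(G)$ has an interior point relative to $K$ for every nonempty open $G\subset O$.*

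Proof. Metrize $K$ by a norm of the form $\sum2^{-j}|f(x_j)|$, so that balls are convex. Let $G_1,G_2,\dots$ be a base of nonempty open sets for $O$. Choose a nowhere dense Cantor set $C_0\subset O$ and a continuous $\tau_0:T\to K$ with $\tau_0(C_0)=K$.

Suppose that $\tau_{n-1}$ and nowhere dense Cantor sets $C_0,\dots,C_{n-1}$ have been chosen. Take a nonempty open $G\subset G_n$, disjoint from these sets, which $\tau_{n-1}$ maps into a closed ball $D_n$ of $K$ of radius $2^{-n}$. Choose a nowhere dense Cantor set $C_n\subset G$ and a continuous $h:T\to D_n$ with $h(C_n)=D_n$. Let $\chi:T\to[0,1]$ be continuous, equal to 1 on $C_n$ and to 0 off $G$. Put

$$\tau_n=(1-\chi)\tau_{n-1}+\chi h.$$

The maps $\tau_n$ converge uniformly. Their limit $\tau$ agrees with $\tau_n$ on $C_n$. Hence $\tau(C_0)=K$ and $\tau(G_n)\supset D_n$. ∎

**2.4. Proposition.** *If $X$ is conically L-embedded and the isolated points of $T$ are not dense, then $\operatorname{int}LD\ne\emptyset$.*

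Proof. Let $q$ and $c$ be as in Definition 0.2, and choose $m>0$ with $mU^*\subset K_q$. Take $w\in X$ and $p\in X^*$ with $\|w\|=\|p\|=p(w)=1$. Put

$$K=\{f\in K_q:f(w)=0\}.$$

Lemma 2.2 remains true with $K$ in place of $K_q$. Indeed, if $f_k\in K_q$ converge weak\* to $f\in K$, then

$$f_k'=\frac{f_k-f_k(w)p}{1+|f_k(w)|/m}$$

is a convex combination of $f_k$ and one of $\pm mp$. So $f_k'\in K$ and $\|f_k'-f_k\|\to0$. It remains to apply Lemma 2.2 with a slightly larger $a$.

Choose a nonempty open $O\subset T$ without isolated points, and take $C_0$ and $\tau$ from Lemma 2.3. Define $\sigma$ by

$$B(t)=\tau(t)-p,\qquad P=(p,\dots,p),$$

with a continuous $b\ge0$ equal to 0 on $C_0$ and to 1 off $O$. Then $Bw=-1$, so the Slater condition holds.

Let $N(x)=\max\{p(x),\max_{C_0}Bx\}$. Since $\max_{C_0}Bx\ge m\operatorname{dist}(x,Rw)-p(x)$, we have $|p(x)|\le N(x)$ and $m\operatorname{dist}(x,Rw)\le2N(x)$. Also $\|x\|\le2\operatorname{dist}(x,Rw)+|p(x)|$. Therefore

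$$N(x)\ge\gamma\|x\|,\qquad\gamma=(1+4/m)^{-1},\tag{10}$$

and $\sigma$ is regular.

Let $\eta\ne0$ satisfy (2). By the two lemmas, $\langle\tau(t),\eta\rangle\ge c\|\eta\|/2$ on a dense subset of $O$. Add a multiple of $w$ to $\eta$ to obtain $\zeta$ with $p(\zeta)=c\|\eta\|/4$. This does not change $\langle\tau(t),\eta\rangle$, and $\|\zeta\|\le(2+c/4)\|\eta\|$. Thus, with $\kappa=c/(8+c)$, every coset of $X$ contains a point $\zeta$ such that

$$p(\zeta)\ge\kappa\|\zeta\|,\qquad\langle B(t),\zeta\rangle\ge\kappa\|\zeta\|\ \text{ on a dense subset of }O.\tag{11}$$

We verify condition c) of Theorem 1.4. Let $\|\sigma'-\sigma\|\le\varepsilon<\frac12\min\{1,\gamma,\kappa\}$, and let $\xi$ be weakly minimal in $\tilde Z(\sigma')$. The point $2\varepsilon w$ is feasible for $\sigma'$. Hence $p_j'(\xi)\le p'_j(2\varepsilon w)\le3\varepsilon$ for some $j$.

Write $\xi=x+\zeta$, with $x\in X$ and $\zeta$ as in (11). Then $B'x\le b'$ on a dense subset of $O$, and by continuity on all of $O$. Moreover,

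$$P'x\le P'\xi-\tfrac\kappa2\|\zeta\|.\tag{12}$$

In particular $B'x\le\varepsilon$ on $C_0$ and $p_j'(x)\le3\varepsilon$. By (10), $\|x\|\le6\varepsilon/\gamma$. For sufficiently small $\varepsilon$, depending only on $\sigma$, this implies $B'x\le1-\varepsilon\le b'$ off $O$. So $x\in Z(\sigma')$. Now (12) and weak minimality force $\zeta=0$, that is, $\xi\in X$. ∎

To recognize spaces which are not conically L-embedded, we extend to them, with a constant depending on the space, the quantitative weak sequential completeness known for L-embedded spaces [17]. For a bounded sequence put

$$\omega(x_n)=\sup_{f\in U^*}\big(\limsup f(x_n)-\liminf f(x_n)\big).$$

**2.5. Proposition.** *If $X$ is conically L-embedded, there is $C>0$ such that $d(\xi)\le C\omega(x_n)$ for every bounded sequence $(x_n)$ in $X$ and each of its weak\* cluster points $\xi\in X^{**}$. In particular, $X$ is weakly sequentially complete.*

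Proof. Let $K_q\subset MU^*$. Fix $\beta>M\omega(x_n)$ and $a<c\,d(\xi)$. Choose $z,z'\in X$ such that $\xi-z$ and $-\xi-z'$ satisfy (2). The weak\* closed sets

$$E_n=\{f\in K_q:|f(x_i-x_j)|\le\beta\text{ for all }i,j\ge n\}$$

cover $K_q$. By Baire's theorem, the union of their relative interiors is dense.

On $E_n$ we have $|f(\xi-x_n)|\le\beta$. By Lemma 2.2 and continuity, every $f$ in the relative interior of $E_n$ satisfies

$$f(x_n-z)\ge a-\beta,\qquad f(-x_n-z')\ge a-\beta.$$

Adding, we get $-f(z+z')\ge2(a-\beta)$ on a dense subset of $K_q$, and hence at $f=0$. Thus $a\le\beta$, and we may take $C=M/c$. ∎

Weak sequential completeness alone is not enough. The following example is of the kind considered in [17].

**2.6. Example.** Define $J:\ell_1\to c_0$ by $(Ja)_m=\sum_{k\ge m}a_k$. Let $X_n$ be $\ell_1$ with the norm $\|Ja\|_\infty+\|a\|_1/n$, and let $X$ be the $\ell_1$-sum of the spaces $X_n$. Then $X$ is weakly sequentially complete.

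For the unit vectors $e_k$ of $X_n$, the sequence $(Je_k)$ is weakly Cauchy, so $\omega(e_k)\le2/n$. Each weak\* cluster point $\xi$ of $(e_k)$ has $J^{**}\xi=(1,1,\dots)$, so $d(\xi)\ge1$. Both estimates persist in $X$, where $X_n$ is 1-complemented. By Proposition 2.5, $X$ is not conically L-embedded.

## 3. Relations between the solvability sets

We turn to the last inclusion in (1). In this section $T$ is uncountable, which replaces the assumption $|T|\ge N$ of [1].

**3.1. Proposition.** *If $X$ is reflexive, then $LW\subset\overline{\operatorname{int}LD}$.*

Proof. Let $\sigma=(B,b,P)$ have a weakly minimal point $x_0$, and let $\varepsilon>0$. We have $\max_SAx\ge0$ for all $x$, since otherwise $x_0+x$ would be feasible and better in every objective.

Take a Cantor set in $T$. The space $X^*$ is separable, and the preimages of closed balls under $B$ are closed. By Baire's theorem, there are a smaller Cantor set $C$ and $f_0\in X^*$ with $B(C)\subset f_0+\varepsilon U^*$.

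Let $\tau:C\to\varepsilon U^*$ be a weak\* continuous surjection. Extend $f_0+\tau-B$ from $C$ to a weak\* continuous map $T\to2\varepsilon U^*$, and add this map to $B$. We obtain $B'$ with

$$\|B'-B\|\le2\varepsilon,\qquad B'(T)\supset f_0+\varepsilon U^*.$$

Let $D$ be the weak\* closed convex hull of $B'(T)\cup\{p_1,\dots,p_l\}$. Its support function is at least $-2\varepsilon\|\cdot\|$, so $D$ meets $2\varepsilon U^*$. Being convex with nonempty norm interior, $D$ has an interior point $f$ with $\|f\|\le3\varepsilon$. The problem

$$\big(B'-f,\ \ b+\varepsilon(1+5\|x_0\|),\ \ P-f\big)$$

is coercive and has $x_0$ as a Slater point. It lies in $\operatorname{int}LD$ by Theorem 1.4, and it tends to $\sigma$ as $\varepsilon\to0$. ∎

Without reflexivity, density fails on a whole open set of problems.

**3.2. Proposition.** *If $X$ is not reflexive, there is a nonempty open set $W\subset\theta$ in which both $LP$ and $\theta\setminus LW$ are dense. All problems in $W$ satisfy the Slater condition and have bounded feasible sets.*

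Proof. *Step 1. Construction of $W$.* Choose $e\in X^{**}\setminus X$ with $\|e\|=1$. Take $p\in X^*$ and $x_1\in X$ with $p(e)=-1$ and $p(x_1)=1$.

The distance from $e$ to every finite-dimensional subspace of $X$ is at least $d(e)>0$. By separability, there is therefore a bounded weak\* null sequence $(g_n)_{n\ge1}$ in $X^*$ with $g_n(e)=1$. We may assume $|g_n(x_1)|\le1/4$ for all $n$.

Choose a non-isolated point $t_0\in T$, a Cantor set $C\subset T\setminus\{t_0\}$, and a weak\* continuous $\tau:T\to\frac12U^*$ with $\tau(C)=\frac12U^*$. Let $(\psi_n)_{n\ge0}$ be a locally finite partition of unity on $T\setminus\{t_0\}$ such that $\psi_0=1$ on $C$ and each $\psi_n$ vanishes near $t_0$. Put $\psi_n(t_0)=0$. Define $\sigma$ by $b=\psi_0$, $P=(p,\dots,p)$, $B(t_0)=-p$ and

$$B(t)=\psi_0(t)\big(p+\tau(t)\big)-\sum_{n\ge1}\psi_n(t)(p+2g_n)\qquad(t\ne t_0).$$

The map $B$ is weak\* continuous because $(g_n)$ is weak\* null. Small positive multiples of $x_1$ are Slater points. Also

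$$\max_TBx\ge\max\{-p(x),\ p(x)+\|x\|/2\}\ge\|x\|/4.$$

Finally, $\langle B(t_0),e\rangle=1$. If $\mu\ge0$ and $\mu(\{t_0\})=0$, integrating the formula for $B$ gives a norm convergent series, and we find $\langle B^*\mu,e\rangle\le-\mu(T)/2$.

Let $W$ be an open ball about $\sigma$, of radius at most $1/8$, on which the Slater condition holds. Every $\sigma'=(B',b',P')\in W$ has a nonempty bounded feasible set, and

$$p_i'(e)<0,\qquad\langle B'(t_0),e\rangle\le2,\qquad\langle B'^*\mu,e\rangle\le0\ \text{ if }\mu\ge0,\ \mu(\{t_0\})=0.\tag{13}$$

By the Bishop–Phelps theorem, there are arbitrarily small $g\in X^*$ for which $\frac1l\sum p_i'-g$ attains its infimum on $Z(\sigma')$. Hence $LP$ is dense in $W$.

*Step 2. Relaxing the constraint at $t_0$.* Fix $\sigma'\in W$ and $\rho>0$. Put

$$b_n(t)=b'(t)+\rho\max\{0,\,1-n\operatorname{dist}(t,t_0)\},\qquad K_n=\tilde Z(B',b_n).$$

By Proposition 1.2, $K_n$ is the weak\* closure of the bounded set $Z_n=\{x\in X:B'x\le b_n\}$. The sets $K_n$ decrease to

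$$K_\infty=\Big\{\xi:\langle B'^*\mu,\xi\rangle\le\int b'\,d\mu+\rho\,\mu(\{t_0\})\text{ for all }\mu\ge0\Big\}.$$

For $\alpha\in\Delta$ let $v_n(\alpha)=\min_{K_n}\alpha P'$ and $v(\alpha)=\min_{K_\infty}\alpha P'$. By compactness $v_n\uparrow v$. These functions are continuous on $\Delta$, so the convergence is uniform by Dini's theorem.

Let $\xi_\alpha$ minimize $\alpha P'$ on $K_\infty$. Then

$$\langle B'(t_0),\xi_\alpha\rangle=b'(t_0)+\rho.$$

Otherwise (13) would show that $\xi_\alpha+se$ belongs to $K_\infty$ for small $s>0$ and has a smaller objective value. On the other hand, $\langle B'(t),\xi_\alpha\rangle\le b'(t)$ for all $t\neq t_0$.

Take $t_k\to t_0$ with $t_k\ne t_0$. Let $\varphi_0$ be a weak\* cluster point in $X^{***}$ of the sequence $B'(t_0)-B'(t_k)$. Then $\varphi_0$ vanishes on $X$, $\|\varphi_0\|\le2\|B'\|$, and

$$\varphi_0(\xi_\alpha)\ge\rho\quad\text{for every }\alpha\in\Delta.$$

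*Step 3. Removing all solutions.* Choose $n$ with $v-v_n\le\rho^2/2$ on $\Delta$. Evaluating at $\xi_\alpha$, we get

$$\inf_{K_n}(\alpha P'-\rho\varphi_0)\le v(\alpha)-\rho^2\le\inf_{Z_n}\alpha P'-\rho^2/2\qquad(\alpha\in\Delta).$$

Apply Lemma 1.3 to $Z_n$ and $\{\alpha P':\alpha\in\Delta\}$, with $\varphi=\rho\varphi_0$ and $\delta=\rho^2/4$. By (ii), we obtain $g$ with $\|g\|\le2\rho\|B'\|$ such that no $\alpha P'-g$ attains its infimum on $Z_n$. Thus $(B',b_n,P'-g)\notin LW$. The distance of this problem from $\sigma'$ is at most $\rho\max\{1,2\|B'\|\}$, and $\rho$ was arbitrary. ∎

We can now assemble the main result.

**3.3. Theorem.** *Let $X\ne\{0\}$ be a separable Banach space and $T$ an uncountable compact metric space.*

I. *For each $l\ge1$, the relations*

$$\emptyset\neq\operatorname{int}LP\subset LP\subset LM\subset LW\subset\overline{\operatorname{int}LP}$$

*hold if and only if $X$ is reflexive.*

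II. *The following are equivalent.*

a) *$\operatorname{int}LP\ne\emptyset$ for every $l$.*

b) *There is a stably solvable problem with $l=1$.*

c) *$\operatorname{int}LD\neq\emptyset$ for some $l$.*

d) *$\operatorname{int}LD\neq\emptyset$ for every $l$.*

e) *Either $X$ is reflexive, or $X$ is conically L-embedded and the isolated points of $T$ are not dense.*

Proof. The zero problem belongs to $LW$, and $\operatorname{int}LD\subset\operatorname{int}LP$. For reflexive $X$, Proposition 3.1 therefore gives both the relations in I and statement d). For nonreflexive $X$, the open set of Proposition 3.2 meets $LW$ and is disjoint from $\operatorname{int}LP$. So the last inclusion fails, and I is proved.

In II, d)⇒a) follows from Proposition 1.2, and a)⇒b) is trivial. We have b)⇒c) because $LD=LP$ for $l=1$. Proposition 2.1 gives c)⇒e). Finally, e)⇒d) was just noted for reflexive $X$, and otherwise it is Proposition 2.4. ∎

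**3.4. Corollary.** *Let $T=[0,1]$ and $l\ge1$.*

1) *If $X$ is $\ell_1$, $L_1[0,1]$, or any other separable nonreflexive L-embedded space, then $\operatorname{int}LP$ is nonempty but not dense in $LW$.*

2) *If $X$ is $c_0$, $C[0,1]$, the James space, or any other separable space which is not weakly sequentially complete, then $\operatorname{int}LD=\emptyset$. In particular, every solvable scalar problem is a limit of unsolvable ones. The same holds for the space of Example 2.6.*

Proof. Combine Theorem 3.3 with the remark after Definition 0.2, Proposition 2.5 and Example 2.6. ∎

For a single fixed $l\ge2$, the necessity in part II uses the domination property. We do not know whether $\operatorname{int}LW$ can be nonempty for such an $l$ when condition e) fails.
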